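# Dynamic Data Layout Optimization: A Short Proof of the Worst-case Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reorganizing a dataset can speed up later queries, but it is expensive, and the candidate layouts may change over time. Rong, Liu, Sonje, and Charikar model this trade-off as a uniform metrical task system whose states can be added and removed. Their main theorem gives a competitive ratio of $2H(|\mathcal S_{max}|)$, where $H$ is the harmonic number and $\mathcal S_{max}$ is the largest state set.

In this paper, we prove that theorem by examining one random draw for each state. The proof uses no recurrence, induction, or coupling, and it never determines the distribution of the algorithm's current state. We also show that a convention left implicit in the original proof, that counters stop exactly at their threshold, is necessary for the stated constant. Without it, our argument still determines the ratio to within $2/|\mathcal S_{max}|$.

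**Index Terms:** metrical task systems, competitive analysis, data layouts

## I. Introduction

A partitioned table answers queries quickly when its layout suits the workload. When the workload drifts, the system must choose between tolerating a poor layout and paying to rewrite the data. Rong et al. [1] formalize this choice as D-UMTS, a dynamic version of the uniform metrical task system of Borodin, Linial, and Saks [2]. Their main result [1, Theorem IV.1] is that an adaptation of the randomized algorithm of [2] is $2H(|\mathcal S_{max}|)$-competitive, where $H(n)=\sum_{k=1}^n 1/k$.

The algorithm works in phases. It draws a random state, keeps it until it expires, and then draws again. The main work in the analysis is counting the draws. We count them with a device from the textbook analysis of quicksort [3]: the $k$-th longest-lived state can be drawn only if it is the first of the $k$ longest-lived states to be drawn. This has probability at most $1/k$.

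The paper has two contributions:

- A self-contained proof of the theorem, with the same constant, for arbitrary costs and state updates (§ IV).
- Nearly matching bounds for the pseudocode of [1] taken literally. It lets counters overshoot their threshold, and its ratio can then be slightly larger than claimed (§ V).

## II. Background and Motivation

The existing analyses follow the algorithm through a phase. In [1], the remaining cost with $k$ active states is bounded by the recurrence
$$f(k)\le 2\alpha+\frac1k\sum_{i=0}^{k-1}f(i),$$
where $\alpha$ is the cost of a move. To complete this argument, one must define $f$ as a worst case over the rest of the stream, allow for several states expiring at once, and solve the recurrence.

For a fixed state set, the classical proof uses the shorter recurrence $f(k)=f(k-1)+1/k$ for the number of moves [2], [4]. It rests on an invariant, established by induction or by symmetry of the whole process: the current state is always uniform over the active states. A folklore alternative couples the algorithm to a random permutation and counts records.

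Each of these routes describes the process as a whole. The theorem needs only a fact about a single draw, which is immediate from the algorithm: a state is never more likely to be drawn than one that outlives it.

## III. Overview

We state the problem (§ III-A) and explain how we read the algorithm of [1] (§ III-B).

### A. Problem Formulation

The input is a finite state set $\mathcal S$ and a finite stream of requests. An *update* adds a state to $\mathcal S$ or removes one, leaving $\mathcal S$ nonempty. A *query* $q$ has a cost $c(s,q)\in[0,1]$ in each state $s$. Let $n=|\mathcal S_{max}|$ be the largest size that $\mathcal S$ attains.

A *schedule* starts in a state of $\mathcal S$. On seeing each request, it chooses a state of the resulting set $\mathcal S$. It pays $\alpha>1$ if this changes its state, and it pays the cost of each query in the chosen state. In particular, a schedule must move when its state is removed. As in [1], these rules also bind offline schedules, whose minimum cost we denote by $\mathrm{OPT}$.

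The adversary is oblivious, so the stream is fixed before any random choices are made. An online algorithm is *$r$-competitive* if its expected cost is at most $r\cdot\mathrm{OPT}+b$ on every stream, where $b$ depends only on $n$ and $\alpha$.

### B. Assumptions and Limitations

We make two points of [1, Algorithm 4] explicit. First, a removed state leaves $\mathcal S$ itself, as the text of [1] intends.

Second, the proof in [1] charges each visited state at most $\alpha$ for queries, which presumes that no counter jumps past $\alpha$. The algorithm of [2] ensures this by processing tasks in continuous time, and we do the equivalent by slicing queries. This places no restriction on the input. Some such convention is unavoidable, because the stated ratio is false without it (§ V).

## IV. Dynamic Reorganization via First Draws

### A. Overview of the Algorithm

The algorithm keeps a set $A$ of *active* states, each with a counter $C(s)$. To *reset* is to set $A\gets\mathcal S$ and zero all counters. To *draw* is to make a uniformly random element of $A$ the current state.

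**Algorithm 1** (Algorithm 4 of [1])

1. Reset and draw.
2. For each request:
   - If it adds $s$, insert $s$ into $\mathcal S$.
   - If it removes $s$, delete $s$ from $\mathcal S$ and from $A$.
   - If it is a query $q$, serve it in the current state. Add $c(s,q)$ to $C(s)$ for each $s\in A$, and delete from $A$ every state with $C(s)\ge\alpha$.
   - Finally, if $A=\emptyset$, reset and draw. Otherwise, draw if the current state is not in $A$.

A state *expires* when it leaves $A$. A *phase* runs from one reset to the next, so it opens with a draw. The last phase is incomplete.

**Slicing.** A *slice* of $q$ is a query with costs $\theta\,c(s,q)$, for some $0<\theta\le1$. We feed each query to Algorithm 1 in slices, each time taking as much of the remainder as possible without pushing an active counter above $\alpha$. There are at most $n+1$ slices: each one but the last fills a counter, and a counter reset during $q$ cannot fill again during $q$.

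Slicing is only a simulation. The system serves the whole of $q$ in the cheapest of the states that served its slices, and on an update it adopts the simulation's resulting state. This rule is online, and it costs no more than the simulation. Indeed, a minimum is at most a weighted average, and the system's states form a subsequence of the simulation's states. In the other direction, every offline schedule serves the sliced stream at its original cost. It therefore suffices to analyze the sliced stream.

### B. Supporting Dynamic State Spaces

**Theorem IV.1.** *On every stream, Algorithm 1 with slicing has expected cost at most $2H(n)(\mathrm{OPT}+\alpha)$. Hence its competitive ratio for D-UMTS is at most $2H(|\mathcal S_{max}|)\le 2(1+\ln|\mathcal S_{max}|)$.*

*Proof.* The slices, counters, active sets, and phases depend only on the stream, not on the draws.

Every schedule pays at least $\alpha$ in each complete phase. If it does not move, then its state was present at the reset and is not removed, so that state expires by accumulating cost $\alpha$. Hence there are at most $\mathrm{OPT}/\alpha+1$ phases.

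Fix a phase, complete or not. Number its initially active states $1,\dots,m$, where $m\le n$, from longest-lived to shortest-lived, breaking ties arbitrarily. Thus, while $k$ is active, so are $1,\dots,k-1$. Fix $k$, and let $X$ be the first draw of the phase that lands in $\{1,\dots,k\}$, if there is one.

- **State $k$ can be drawn only as $X$.** The next draw waits until $X$ expires, and by then $k$ has expired too.
- **$\Pr[X=k]\le 1/k$.** Whatever has happened before it, a draw is at least as likely to give any fixed $j\le k$ as to give $k$. So $\Pr[X=k]\le\Pr[X=j]$ for $j=1,\dots,k$, and these $k$ events are disjoint.

Summing over $k$, the phase has at most $H(n)$ draws in expectation. Each draw costs at most $\alpha$ for the move. It also costs at most $\alpha$ for queries, since everything paid in a state is added to its counter. The expected total is therefore at most $2\alpha H(n)(\mathrm{OPT}/\alpha+1)$. ∎

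**Remark IV.1.** The proof charges $\alpha$ even for the very first draw. If every schedule must pay $\alpha$ to build its initial layout, the additive term disappears.

### C. Reorganization with a Predictor

Rong et al. also consider draws biased by a predictor. The current state need not be uniform then, but our proof never required it to be.

**Theorem IV.2.** *Number the states of each phase as above, and let $\lambda>0$. Suppose that each draw, given the past, follows a distribution $p$ on $A$ with $p(k)\le\lambda\,p(j)$ whenever $j<k$. Then, with slicing, the competitive ratio is at most*
$$2\sum_{k=1}^n\frac{\lambda}{\lambda+k-1}.$$

*Proof.* Only the second bullet changes. Now $\Pr[X=j]\ge\Pr[X=k]/\lambda$ for $j<k$, so $\Pr[X=k]\,\bigl(1+(k-1)/\lambda\bigr)\le1$. ∎

## V. Reorganization without Slicing

This section is not needed for Theorem IV.1. It treats the pseudocode of [1] literally, with whole queries added to the counters. There are two readings. Under *serve-first*, a query is served in the state held when it arrives. Under *move-first*, it is served after any draw that it triggers.

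**Theorem V.1.** *Without slicing, Algorithm 1 is $r$-competitive for*
$$r=\begin{cases}2H(n)+H(n)/\alpha&\text{under serve-first,}\\ 2H(n)+1/\alpha&\text{under move-first.}\end{cases}$$
*For $n\ge2$, its ratio is at least $r-\frac{\alpha+1}{\alpha n}$, even without updates. Under both readings, the ratio therefore exceeds $2H(n)$ whenever $n>\alpha+1$.*

*Proof.* The bounds on the numbers of phases and draws did not use slicing, so only the query costs change. Under serve-first, the queries served in a drawn state cost at most its final counter, which is below $\alpha+1$. Under move-first, set aside the query that ends each phase, if there is one; it costs at most $1$. Every other query is served in a state whose counter includes that query and is still below $\alpha$. This gives both upper bounds.

For the lower bounds, take states $1,\dots,n$ and $0<\varepsilon<1$. Repeat the following round. For $k=n,n-1,\dots,1$, issue:

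- **(a)** queries that cost $\alpha-\varepsilon$ in total in state $k$, and $0$ elsewhere;
- **(b)** one more query. If $k=n$, it costs $\varepsilon$ in state $n$. If $k<n$, it costs $1$ in states $k,\dots,n-1$. It costs $0$ elsewhere.

Staying in state $n$ costs $\alpha$ per round. For the algorithm, each round is a phase in which the states expire one at a time, in the order $n,\dots,1$. The first draw in $\{1,\dots,k\}$ always occurs, and does so while all these states are active. So $k$ is drawn with probability exactly $1/k$. In each round after the first, the expected costs are as follows.

- Moves cost $\alpha(H(n)-1/n)$. Only the opening draw can repeat the current state, and it does so with probability $1/n$.
- Queries (a) cost $(\alpha-\varepsilon)H(n)$.
- Under serve-first, queries (b) cost $H(n)-1/n+\varepsilon/n$.
- Under move-first, only the last query (b) costs anything. It is served in a uniformly random state, at expected cost $1-1/n$.

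Add these costs and divide by $\alpha$. Letting the number of rounds grow, and then letting $\varepsilon\to0$, gives the claim. ∎

## VI. Related Work

*1) Metrical Task Systems.* D-UMTS, Algorithm 1, and the ratio in Theorem IV.1 are due to Rong et al. [1]. The phases, the offline bound of $\alpha$ per phase, the charge of $2\alpha$ per draw, and the continuous-time reduction behind slicing come from Borodin, Linial, and Saks [2]; for that reduction, see also [5, Lemma 2.1]. We keep these ingredients and replace the counting argument. Ordering states by their time of expiry also appears in [1]. For a fixed state set, no randomized algorithm has ratio below $H(n)$ [2], and a different algorithm attains $H(n)+O(\sqrt{\log n})$ [6]. Phase algorithms with advice are studied in [4] and [7].

*2) First-draw Arguments.* The probabilistic device is classical. In the analysis of quicksort, two keys are compared only if one of them is the first pivot chosen from the interval they span [3]. Records of a random permutation are counted in the same way. We claim no novelty for the device. What we add is the observation that it applies directly to the draws of this algorithm, and that removals, ties, and the incomplete phase then need no separate treatment in the count.

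## VII. Conclusion

The guarantee for dynamic reorganization follows from three facts. A complete phase costs every schedule at least $\alpha$, a draw costs the algorithm at most $2\alpha$, and the $k$-th longest-lived state is drawn with probability at most $1/k$. The classical proof for a fixed state set was already short. Our saving over it is that the third fact needs neither a recurrence nor an invariant on the algorithm's state.
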